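# Zeno solutions of passive complementarity systems over circular cones and an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The complementarity set of a circular cone splits into six regimes, and its variational analysis is carried out regime by regime. We ask whether a passive linear system subject to such a constraint changes regime only finitely often in finite time, and we show that it need not. Consider any closed convex cone with nonempty interior whose boundary contains a $C^2$ piece of nonzero curvature. Over this cone we construct a minimal passive system with four states and no input, whose unique solution switches infinitely often in finite time for an open set of initial states. This covers every circular cone of dimension at least three and every nonpolyhedral semialgebraic cone with nonempty interior. We then prove that the forward trajectories of any polynomial vector field can be compressed into finite time by a strictly passive system with constant inputs over a product of three-dimensional circular cones. As an application, Zeno behaviour is undecidable for such systems with rational data, already for some fixed number of cones. All our systems have a nonsymmetric feedthrough matrix.

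**Key words:** circular cone, complementarity set, complementarity system, passivity, Zeno behaviour, undecidability

## 1. INTRODUCTION

Circular cones extend the second-order cone to an arbitrary angle [1, 2], and complementarity conditions over them are a standard tool in contact modelling [3]. Their local theory is well developed. Ye and Zhou computed the normal cones to the second-order cone complementarity set and derived error bounds [4, 5]. Thinh [6] proved that the projector onto a circular cone is calmly B-differentiable, and gave the Fréchet normal cone to the complementarity set in each of its six regimes.

When a complementarity condition is coupled with a differential equation [7, 8], the regime varies with time. To apply formulas of this kind along a trajectory, or to simulate the trajectory from one event to the next, one wants a bounded time interval to contain only finitely many changes of regime. The failure of this property is called *Zeno behaviour*.

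The classical theorems that exclude it concern polyhedral constraints. They cover linear complementarity systems with a P-matrix [9], conewise linear systems [10], strongly regular differential variational inequalities [11], and compliant contact with polygonal friction laws [12]. These hypotheses make the dynamics Lipschitz. Beyond the Lipschitz case, the main structural hypothesis of the subject is *passivity*. It has been used to study uniqueness and accumulation of events over the orthant [13, 14], and it gives uniqueness of the state for every maximal monotone constraint [15]. Filippov's well-known Zeno relay system [16] is not passive. Recently, semialgebraicity has been invoked, together with further assumptions, to obtain finite switching for polynomial differential variational inequalities [17].

We know of no earlier work that decides whether passivity excludes Zeno behaviour over a circular cone. We prove the following.

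* One circular cone of dimension three already supports a lossless, minimal, input-free Zeno system with four states. The Zeno initial states contain an open set. A passive system of the same kind exists over every cone with a curved $C^2$ boundary piece (Theorem 3.3).
* Over products of three-dimensional circular cones, strictly passive systems with constant inputs reproduce in finite time the whole forward behaviour of any polynomial differential equation (Theorem 3.5).
* For these systems with rational data, Zeno behaviour is undecidable (Theorem 4.1).

Several ingredients are borrowed. Self-similar chattering goes back to Fuller [18] and Filippov [16], and our rescaled cycle is of the grazing–sliding type [19]. Asarin and Maler [20] compressed infinite computations into finite time using piecewise constant vector fields. The reduction of polynomial equations to quadratic ones is classical [21], and Section 4 adapts an argument of Richardson [22]. The contribution here is to produce these effects in passive linear systems, where the distance between two solutions never increases and the only nonlinearity is the cone.

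Section 2 contains the definitions and two preparatory results. The constructions are in Section 3, and undecidability is proved in Section 4.

## 2. PRELIMINARIES

Let $K\subsetneq\mathbb R^m$ be a closed convex cone with nonempty interior, and let $K^*$ be its dual cone. The complementarity set is
$$\Gamma_K:=\{(\lambda,w)\mid \lambda\in K,\ w\in K^*,\ \langle\lambda,w\rangle=0\}.$$
As in [6, Theorem 4.1], we split it into six *regimes*:

| | $\lambda$ | $w$ |
|---|---|---|
| (R1) | $0$ | $\operatorname{int}K^*$ |
| (R2) | $\operatorname{int}K$ | $0$ |
| (R3) | $\operatorname{bd}K\setminus\{0\}$ | $\operatorname{bd}K^*\setminus\{0\}$ |
| (R4) | $0$ | $\operatorname{bd}K^*\setminus\{0\}$ |
| (R5) | $\operatorname{bd}K\setminus\{0\}$ | $0$ |
| (R6) | $0$ | $0$ |

When $K$ is given as a product, a regime means a list of regimes, one for each factor.

A *system over $K$* has the form
$$\xi'=A\xi+B\lambda+f_1,\qquad w=C\xi+D\lambda+f_2,\qquad(\lambda,w)\in\Gamma_K,\tag{2.1}$$
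with constant matrices and constant inputs $f_1,f_2$. It is *input-free* if $f_1=0$ and $f_2=0$. It is *minimal* if $(A,B)$ is controllable and $(C,A)$ is observable. A *solution* consists of a locally absolutely continuous state $\xi$ and locally integrable $\lambda,w$ that satisfy (2.1) almost everywhere.

A solution is *non-Zeno* on a compact interval if the interval splits into finitely many subintervals, on each of which the regime is constant almost everywhere. Otherwise it is *Zeno* on that interval.

**Definition 2.1** (see [13, 15]) System (2.1) is *passive* if there is a symmetric positive definite matrix $\Theta$ such that
$$\langle\Theta\xi,A\xi+B\lambda\rangle\le\langle\lambda,C\xi+D\lambda\rangle\quad\text{for all }\xi,\lambda.\tag{2.2}$$
It is *lossless* if equality holds. It is *strictly passive* if (2.2) remains true when $\gamma\|\xi\|^2$ is added to its left side, for some $\gamma>0$.

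All our examples have $\Theta=I$.

**Proposition 2.2**

(a) Two solutions of a passive system with the same initial state have the same state at all later times.

(b) Let $M$ be invertible. A system over $MK$ gives the system $(A,BM,M^{\mathsf T}C,M^{\mathsf T}DM,f_1,M^{\mathsf T}f_2)$ over $K$, with the same state trajectories and regimes. Minimality and the properties in Definition 2.1 are preserved.

(c) For an input-free system, positive multiples of solutions are solutions. Multiplication by $e^{-\gamma t}$ maps the solutions bijectively onto those of the system with $A-\gamma I$ in place of $A$, and preserves regimes.

*Proof.* For two points of $\Gamma_K$ we have
$$\langle\lambda-\tilde\lambda,w-\tilde w\rangle=-\langle\lambda,\tilde w\rangle-\langle\tilde\lambda,w\rangle\le0.\tag{2.3}$$
By (2.2), $\langle\Theta(\xi-\tilde\xi),\xi-\tilde\xi\rangle$ is therefore nonincreasing, which gives (a). For (b), the map $(\lambda,w)\mapsto(M^{-1}\lambda,M^{\mathsf T}w)$ takes $\Gamma_{MK}$ onto $\Gamma_K$ and preserves the pairing and the regimes. Part (c) holds because each regime is a cone. □

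For $\theta\in(0,\pi/2)$ and $m\ge3$, the circular cone is
$$\mathcal K_\theta:=\{\lambda\in\mathbb R^m\mid\lambda_0\tan\theta\ge\|(\lambda_1,\dots,\lambda_{m-1})\|\}.$$
In the coordinates
$$p=\tfrac12(\lambda_0\tan\theta-\lambda_1),\quad r=\lambda_0\tan\theta+\lambda_1,\quad u=\lambda_2,\quad z=(\lambda_3,\dots,\lambda_{m-1}),\tag{2.4}$$
it is given by $p,r\ge0$ and $2pr\ge u^2+\|z\|^2$. For $m=3$ this is the self-dual cone
$$\mathcal L:=\{(p,r,u)\mid p,r\ge0,\ 2pr\ge u^2\}.$$

The next lemma concerns the planar equation that governs our first example near its Zeno time.

**Lemma 2.3** Let $a>0$ be sufficiently small, $b=2a^2$ and $T(t)=1-t$. Consider
$$\dot X=aT-\sqrt{2Y},\qquad\dot Y=\frac{X}{\sqrt{2Y}}-bT,\qquad X(0)=0,\quad Y(0)=\frac{a^2}2.\tag{2.5}$$
There is $\bar t\in(0,1)$ such that the solution exists with $Y>0$ on $[0,\bar t]$ and

(i) $\dot X(0)=0$, $\ddot X(0)>0$, and $X>0$ on $(0,\bar t)$;

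(ii) $X(\bar t)=0$ and $\dot X(\bar t)<0$;

(iii) $a^2T(\bar t)^2<2Y(\bar t)<bT(\bar t)^2$.

*Proof.* Introduce a new time $\vartheta$ and new unknowns $\alpha,\beta$ by
$$T=e^{-a\vartheta},\qquad X=a^3T^2\alpha,\qquad\sqrt{2Y}=aT(1+a\beta).$$
Since $d/d\vartheta=aT\,d/dt$, problem (2.5) becomes
$$\alpha'=-\beta+2a\alpha,\qquad\beta'=1+a\beta-\frac2{1+a\beta}+\frac{\alpha}{(1+a\beta)^2},\qquad\alpha(0)=\beta(0)=0.$$
This system depends smoothly on $a$ near $0$. For $a=0$ its solution is $(1-\cos\vartheta,-\sin\vartheta)$. For small $a$, the solution is therefore within $O(a)$ of this one in $C^2[0,2\pi]$.

Put $\mathcal E=\frac12((\alpha-1)^2+\beta^2)$. From $\beta'=\alpha-1+a\beta(3-2\alpha)+O(a^2)$ we get
$$\mathcal E'=a\big[2\cos^2\vartheta-2\cos\vartheta+\sin^2\vartheta\,(1+2\cos\vartheta)\big]+O(a^2).$$
Hence $\mathcal E(2\pi)=\frac12+3\pi a+O(a^2)$. Since $\alpha(2\pi)$ and $\beta(2\pi)$ are $O(a)$, we also have $\mathcal E(2\pi)=\frac12-\alpha(2\pi)+O(a^2)$. Thus $\alpha(2\pi)<0$ for small $a>0$.

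For small $a$ we have $\alpha''>0$ on $[0,1]\cup[2\pi-1,2\pi]$ and $\alpha>0$ on $[1,2\pi-1]$. As $\alpha(0)=\alpha'(0)=0$, it follows that $\alpha>0$ on $(0,2\pi-1]$. By convexity, $\alpha$ has exactly one zero $\bar\vartheta$ in $(2\pi-1,2\pi)$, and $\alpha'(\bar\vartheta)<0$. This gives (i) and (ii) with $\bar t=1-e^{-a\bar\vartheta}$.

Finally, $\beta(\bar\vartheta)=-\alpha'(\bar\vartheta)$ is positive and bounded as $a\to0$. So $1<1+a\beta(\bar\vartheta)<\sqrt2$ for small $a$, which is (iii). □

## 3. ZENO SOLUTIONS OF PASSIVE SYSTEMS OVER CIRCULAR CONES

We first treat a single cone, and then turn to products.

**Definition 3.1** A closed convex cone with nonempty interior is *curved* if, near some point $\bar\lambda$, its boundary is a $C^2$ hypersurface whose second fundamental form at $\bar\lambda$ is not zero.

**Proposition 3.2** Every nonpolyhedral semialgebraic closed convex cone with nonempty interior is curved. In particular, circular cones of dimension at least three and positive semidefinite cones of order at least two are curved.

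*Proof.* The boundary has a dense, relatively open, semialgebraic subset on which it is a $C^2$ hypersurface, and this subset has finitely many components [23]. If the cone is not curved, each component lies in a supporting hyperplane. The whole boundary then lies in finitely many hyperplanes through the origin. The cone is thus a finite union of closed cells of their arrangement. Being convex, it is polyhedral. □

**Theorem 3.3** Let $K\subset\mathbb R^m$ be curved. There are an input-free, minimal, passive system over $K$ with state space $\mathbb R^4$ and a nonempty open set $\mathcal O\subset\mathbb R^4$ with the following property. For every initial state in $\mathcal O$ there are times
$$0=t_0<t_1<t_2<\cdots\to t_*<\infty$$
and a solution on some interval $[0,t_*+\varepsilon]$, $\varepsilon>0$, such that:

(a) the solution is unique up to null sets, and $\lambda$ is bounded;

(b) it is in regime (R3) on each $(t_{2j},t_{2j+1})$ and in regime (R2) on each $(t_{2j+1},t_{2j+2})$;

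(c) $\xi'$ has a jump at each $t_{2j+1}$.

The system is lossless if $m=3$. For every $m$ and every $\gamma>0$, replacing $A$ by $A-\gamma I$ gives a strictly passive minimal system that also satisfies (a)–(c).

*Proof.* **Step 1: The system.** Let $\bar\lambda$ be as in Definition 3.1. It is nonzero, because a cone with smooth boundary at the origin is a half-space. The tangent hyperplane at $\bar\lambda$ contains $\bar\lambda$, and the curvature in that direction is zero.

Choose a basis consisting of a vector of $\operatorname{int}K$, the vector $\bar\lambda$, a suitably scaled tangent direction of nonzero curvature, and $m-3$ further tangent vectors. By Proposition 2.2(b) we may work in the resulting coordinates $\lambda=(p,r,u,z)$. In a conic neighbourhood of $\bar\lambda=(0,1,0,0)$, the cone is given by
$$p\ge\varphi(r,u,z):=r\,\psi(u/r,z/r),$$
where $\psi$ is $C^2$, $\psi(0)=0$, $\nabla\psi(0)=0$ and $\psi_{uu}(0)=1$.

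Fix $a$ and $b=2a^2$ as in Lemma 2.3. With state $\xi=(c,y,x,\tau)$, consider
$$\begin{aligned}
c'&=y+\tau-p,&\qquad w_p&=r-c,\\
y'&=-c-b\tau+r,& w_r&=y-p,\\
x'&=a\tau-u,& w_u&=-x,\\
\tau'&=-c+by-ax,& w_z&=z.
\end{aligned}\tag{3.1}$$
Here $A$ is skew-symmetric, $C=B^{\mathsf T}$ and $\langle\lambda,D\lambda\rangle=\|z\|^2$. Therefore
$$\langle\xi,A\xi+B\lambda\rangle=\langle\lambda,C\xi+D\lambda\rangle-\|z\|^2.\tag{3.2}$$
So the system is passive, and lossless if $m=3$.

The range of $B$ is $\{\tau=0\}$, which is not invariant under $A$. Hence the system is controllable. It is observable because $A^{\mathsf T}=-A$ and $C^{\mathsf T}=B$.

By (2.3) and (3.2), two solutions with the same initial state have the same $\xi$ and, almost everywhere, the same $z$. The first three state equations then determine $p,r,u$. This proves uniqueness, and it remains to construct a solution.

**Step 2: The equations in the two regimes.**

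*Regime (R2).* Set $x=0$ and $\lambda=(y,c,a\tau,0)$. Then $w=0$, and (3.1) reduces to
$$c'=\tau,\qquad y'=-b\tau,\qquad\tau'=-c+by.\tag{3.3}$$
Near the ray through $\bar\lambda$, this gives a solution in (R2) as long as $y>\varphi(c,a\tau,0)$.

*Regime (R3).* Set $p=\varphi(r,u,z)$ and $w=s(1,-\nabla\varphi)$. For $s>0$, the vector $w$ is an inward normal to $K$ at $\lambda$, so $(\lambda,w)$ is in (R3). The output equations become
$$r=c+s,\qquad x=s\varphi_u,\qquad y=\varphi-s\varphi_r,\qquad z=-s\varphi_z.\tag{3.4}$$

For small $\delta>0$, divide time by $\delta$ and put
$$(\tau,u,s,z)=\delta\,(T,U,S,Z),\qquad(x,y)=\delta^2(X,Y).$$
Let $\varphi^\delta(r,U,Z):=\delta^{-2}\varphi(r,\delta U,\delta Z)$. As $\delta\to0$, these functions converge in $C^2$ on compact subsets of $\{r>0\}$. Their limit $\varphi^0$ satisfies $\varphi^0(r,U,0)=U^2/(2r)$.

With $r=c+\delta S$, equations (3.4) read
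$$X=S\varphi^\delta_U,\qquad Y=\varphi^\delta-\delta S\varphi^\delta_r,\qquad 0=Z+\delta S\varphi^\delta_Z.\tag{3.5}$$
The state equations read
$$\dot c=\delta^2T+\delta^3(Y-\varphi^\delta),\quad\dot Y=S-bT,\quad\dot X=aT-U,\quad\dot T=-c+\delta^2(bY-aX).\tag{3.6}$$

For $\delta=0$ and $c,Y>0$, system (3.5) has the solution
$$U=\sqrt{2cY},\qquad S=cX/U,\qquad Z=0.\tag{3.7}$$
Its Jacobian with respect to $(S,U,Z)$ is block triangular there, with diagonal blocks $U/c$, $U/c$ and $I$.

Apply the implicit function theorem on a fixed compact set of points $(c,X,Y)$ with $c,Y>0$. For small $\delta$, it gives a $C^1$ solution $(S,U,Z)$ of (3.5), unique near (3.7), which converges to (3.7) in $C^1$. Since $\varphi^\delta_U>0$ there, $S$ has the sign of $X$. Thus (3.6) is an ordinary differential equation with a $C^1$ right side, and its trajectories give solutions in (R3) while $X>0$.

**Step 3: One cycle.** Start from the state
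$$\xi_\delta:=(1,\ \varphi(1,a\delta,0),\ 0,\ \delta).$$
In the scaled variables, $c=T=1$, $X=0$ and $Y=\varphi^\delta(1,a,0)$. At this point (3.5) is solved by $(S,U,Z)=(0,a,0)$. Hence $X(0)=\dot X(0)=0$ exactly.

For $\delta=0$, equation (3.6) gives $c\equiv1$, $T=1-t$ and problem (2.5). The vector fields converge in $C^1$, so the trajectories converge in $C^2$ on an interval slightly longer than $[0,\bar t]$. By Lemma 2.3(i) and (ii), for small $\delta$ the function $X$ is positive until it reaches a simple zero at a time $\bar t_\delta\to\bar t$.

At that time we continue with (3.3). Then $x'$ jumps from a negative value to $0$. The scaled equations are
$$\dot c=\delta^2T,\qquad\dot Y=-bT,\qquad\dot T=-c+\delta^2bY,$$
and regime (R2) holds while $G_\delta:=Y-\varphi^\delta(c,aT,0)$ is positive.

For $\delta=0$, the quantity $bT^2-2Y$ is constant on this arc. By Lemma 2.3(iii), it equals $a^2q^2$ for some $q$ with $0<q<T(\bar t)<1$. Consequently
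$$G_0=Y-\tfrac12a^2T^2=\tfrac12a^2(T^2-q^2).$$
This function is positive on $[\bar t,1-q)$ and has a simple zero at $1-q$. By $C^1$ convergence, $G_\delta$ is positive from $\bar t_\delta$ until a simple zero at a time tending to $1-q$.

At that zero, $x=0$ and $y=\varphi(c,a\tau,0)$. By homogeneity of $\varphi$, the state equals
$$c\,\xi_{\delta^+},\qquad\text{where}\quad\delta^+=\tau/c=(q+o(1))\delta,\quad c=1+O(\delta^2).\tag{3.8}$$
In the original time, the cycle lasts $(1-q+o(1))\delta$.

**Step 4: Iteration.** Fix $q'\in(q,1)$. Choose $\delta_*>0$ so that for $0<\delta<\delta_*$, Step 3 applies, $\delta^+\le q'\delta$, and the cycle lasts at most $\delta$.

By (3.8) and Proposition 2.2(c), the cycle can be repeated indefinitely, with parameters $\delta_j\le(q')^j\delta$. The durations have a finite sum $t_*$, and the product of the factors $1+O(\delta_j^2)$ converges to some $c_*>0$. Hence $\lambda$ stays bounded and $\xi(t)\to(c_*,0,0,0)$ as $t\uparrow t_*$.

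From this state we follow (3.3). It gives
$$y-\varphi(c,a\tau,0)=\tfrac12a^2c_*(t-t_*)^2+o((t-t_*)^2),$$
so the solution continues beyond $t_*$ in (R2).

Finally, fix $\delta<\delta_*$ and an interior point of the first (R3) arc. Both arcs of the first cycle end at simple zeros. Therefore every state in a small neighbourhood $\mathcal O\subset\mathbb R^4$ of that point produces an (R3) arc followed by an (R2) arc. The latter ends at a positive multiple of some $\xi_{\delta'}$ with $0<\delta'<\delta_*$, and the iteration applies from there. This proves (a)–(c). The assertion about $A-\gamma I$ follows from (3.2) and Proposition 2.2(c). □

By (c), the state is not piecewise $C^1$. The phenomenon therefore does not depend on how the regimes are labelled.

In this example, the oscillating states have size $\tau^2$ and the multipliers that drive them have size $\tau$. Several cones allow this quadratic relation to be prescribed, by means of the following identity.

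**Lemma 3.4** Let $Q:\mathbb R^N\to\mathbb R^N$ have quadratic forms as components, and put $L(v):=\frac12(\nabla Q(v)+\nabla Q(v)^{\mathsf T})$. Suppose that $L(v)=\sum_i\langle b_i,v\rangle a_ia_i^{\mathsf T}$ for all $v$, with finitely many vectors $a_i,b_i$. Then
$$Q(v)=\sum_i\Big(\langle a_i,v\rangle\langle b_i,v\rangle a_i-\tfrac12\langle a_i,v\rangle^2b_i\Big).\tag{3.9}$$

*Proof.* The Jacobian of the $i$th term is
$$\langle b_i,v\rangle a_ia_i^{\mathsf T}+\langle a_i,v\rangle(a_ib_i^{\mathsf T}-b_ia_i^{\mathsf T}).$$
So the difference $W$ of the two sides of (3.9) has a skew-symmetric Jacobian. The array $\partial_j\partial_kW_l$ is then symmetric in $(j,k)$ and antisymmetric in $(k,l)$, which forces it to vanish. Since $W$ is homogeneous of degree two, $W=0$. □

**Theorem 3.5** Let $P:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$ be polynomials of degree at most $k$, where $k\ge1$, and let $\theta\in(0,\pi/2)$. There are a strictly passive system (2.1) over a finite product of copies of $\mathcal K_\theta\subset\mathbb R^3$, and a rational map $\iota$ defined on all of $\mathbb R^d$, with the following property.

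Let $y:[0,\omega)\to\mathbb R^d$ be any maximal forward solution of $y'=P(y)$. Then there are an increasing diffeomorphism $\kappa:[0,\log2)\to[0,\omega)$ and a solution of the system on $[0,\infty)$, with $\xi(0)=\iota(y(0))$, such that:

(a) for $t<\log2$, each $y_j(\kappa(t))$ is the quotient of two fixed coordinates of $\xi(t)$, and $\xi(t)=0$ for $t\ge\log2$;

(b) all factors but the last keep their regime on $[0,\log2)$, and all factors keep their regime on $[\log2,\infty)$;

(c) for almost every $t<\log2$, the last factor is in (R1), (R2) or (R6) according as $g(y(\kappa(t)))$ is positive, negative or zero.

Property (c) holds for every solution with this initial state. The numbers of states and factors depend only on $d$ and $k$. If $\tan\theta$ and the coefficients of $P$ and $g$ are rational, then the system and $\iota$ have rational coefficients that can be computed from them.

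*Proof.* By (2.4) and Proposition 2.2(b), we may use $\mathcal L$ in place of $\mathcal K_\theta$.

**Step 1: Reduction to a small quadratic equation.** For $Z=(Z_0,\bar Z)\in\mathbb R\times\mathbb R^d$, define the polynomials
$$F(Z)=(0,\ Z_0^kP(\bar Z/Z_0)),\qquad\hat g(Z)=Z_0^k\,g(\bar Z/Z_0).$$
Consider
$$Z'=\|Z\|^2F(Z)-\langle Z,F(Z)\rangle Z,\qquad Z(0)=\frac{(1,y(0))}{1+\|y(0)\|^2}.$$
The norm of $Z$ is constant and at most $1$, and $Z_0$ stays positive. Also
$$(\bar Z/Z_0)'=\|Z\|^2Z_0^{k-1}P(\bar Z/Z_0).$$
Thus $\bar Z/Z_0=y\circ\chi$, where $\chi(\sigma)=\int_0^\sigma\|Z\|^2Z_0^{k-1}$.

The map $\chi$ takes $[0,\infty)$ onto $[0,\omega)$. Indeed, if $\sup\chi<\omega$, then $y\circ\chi$ is bounded. In that case $Z_0$ is bounded away from zero and $\chi$ is unbounded, a contradiction.

Let $Y\in\mathbb R^n$ list $Y_1=\hat g(Z)$ and all monomials in $Z$ of degrees $1,\dots,k+2$. The derivative of each coordinate is a polynomial in $Z$ of degree at most $2k+3$. Hence $Y'=R(Y)$ for a polynomial map $R$ of degree at most two, and $Y$ is bounded independently of $y(0)$.

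For $\rho,\varepsilon>0$, the curve $\rho Y(\varepsilon\sigma)$ solves the equation with right side $\varepsilon\rho R(\cdot/\rho)$. Choosing first $\rho$ and then $\varepsilon$ small, we may assume that $\|Y\|$ and all coefficients of $R$ are below any prescribed positive number. We keep the notation $Y,R$ after this rescaling. Then $Y_1(\sigma)$ has the sign of $g(y(\chi(\varepsilon\sigma)))$, and each $y_j(\chi(\varepsilon\sigma))$ is a quotient of two coordinates of $Y(\sigma)$.

**Step 2: Compression of time.** Let $N=1+2n$, and write $v=(\tau,U,V)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Put $\hat R(\tau,V)=\tau^2R(V/\tau)$ and define the quadratic map
$$Q(v):=\Big(\frac{\tau^2}2,\ \ \frac{\tau U+\hat R(\tau,V)}2,\ \ \tau V-\frac{\tau U+\hat R(\tau,V)}2\Big).$$

For $0\le t<\log2$, set
$$\tau=2e^{-t}-1,\qquad\sigma=-\log(2-e^t),\qquad\kappa(t)=\chi(\varepsilon\sigma).$$
Then $\tau'=-1-\tau$ and $\sigma'=1/\tau$. With $Y=Y(\sigma)$, put
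$$v=\tau\,(1,\ 2Y-R(Y),\ Y),\qquad\xi=(\xi_0,\dots,\xi_n)=\tau^2\big(\tfrac12,Y\big).$$
For $t\ge\log2$, put $v=0$ and $\xi=0$. The value of $\xi$ at $t=0$ defines $\iota$.

Let $E\xi:=(\xi,0)\in\mathbb R^N$. The curve $\xi$ is Lipschitz, and substitution gives
$$\xi'=-2\xi-E^{\mathsf T}v,\qquad Q(v)=E\xi.\tag{3.10}$$

**Step 3: Decomposition of $Q$.** Let $L^0$ be the value of $L(v)$ for $R=0$ and $v=(1,0,0)$. Up to the order of the coordinates, it is block diagonal, with one entry $1$ and $n$ blocks
$$\begin{pmatrix}1/2&-1/4\\-1/4&1\end{pmatrix}.$$
By Step 1, we may assume that along all our curves, for $t<\log2$, every entry of $L(v)/\tau=L(v/\tau)$ differs from that of $L^0$ by less than $1/(8N)$.

For $j\ne l$ put $m_{jl}=|L^0_{jl}|+1/(8N)$. With the standard basis $e_j$, we have for all $v$
$$L(v)=\sum_{j<l}\sum_\pm\frac{m_{jl}\tau\pm L_{jl}(v)}2(e_j\pm e_l)(e_j\pm e_l)^{\mathsf T}+\sum_j\Big(L_{jj}(v)-\tau\sum_{l\ne j}m_{jl}\Big)e_je_j^{\mathsf T}.$$
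All $N^2$ coefficients are linear in $v$, and they are positive along our curves for $t<\log2$. By Lemma 3.4, formula (3.9) holds with
$$\langle b_i,v(t)\rangle>0\quad\text{for all }i\text{ and all }t<\log2.\tag{3.11}$$

**Step 4: The system.** For each $i$, take a variable $(p_i,r_i,u_i)\in\mathcal L$. Take one more variable $\lambda_*\in\mathcal L$, which will be the last factor. For the moment, also allow a free variable $\zeta=(v,(\mu_i),(\nu_i))$, whose output $w_\zeta$ is required to vanish. With $h=(1,1,0)\in\operatorname{int}\mathcal L$, define
$$\begin{gathered}
\xi'=-2\xi-E^{\mathsf T}v,\qquad w_*=\lambda_*+\xi_1h,\\
(w_{p_i},w_{r_i},w_{u_i})=(\langle b_i,v\rangle,\ \nu_i,\ \mu_i),\\
w_{\nu_i}=1-r_i,\qquad w_{\mu_i}=\langle a_i,v\rangle-u_i,\qquad w_v=-E\xi-\sum_i(p_ib_i+\mu_ia_i).
\end{gathered}\tag{3.12}$$

Apart from the block of $\lambda_*$, the matrix $D$ is skew-symmetric. Therefore
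$$\langle\lambda,C\xi+D\lambda\rangle-\langle\xi,A\xi+B\lambda\rangle=2\|\xi\|^2+\|\lambda_*\|^2+\xi_1\langle h,\lambda_*\rangle\ge\tfrac32\|\xi\|^2,$$
and the system is strictly passive.

Take $\xi$ and $v$ from Step 2, and put
$$u_i=\langle a_i,v\rangle,\quad s_i=\langle b_i,v\rangle,\quad p_i=\tfrac12u_i^2,\quad r_i=1,\quad\nu_i=\tfrac12s_iu_i^2,\quad\mu_i=-s_iu_i.$$
The $i$th pair consists of $(\frac12u_i^2,1,u_i)$ and $s_i(1,\frac12u_i^2,-u_i)$. By (3.11), it is in (R3) for $t<\log2$. It is in (R5) afterwards. Moreover $w_{\nu_i}=w_{\mu_i}=0$, and (3.9) and (3.10) give $w_v=Q(v)-E\xi=0$.

The condition $(\lambda_*,w_*)\in\Gamma_{\mathcal L}$ says that $\lambda_*$ is the projection of $-\xi_1h$ onto $\mathcal L$ (see [6, Proposition 2.3]). Its only solution is
$$\lambda_*=\max\{-\xi_1,0\}\,h,\qquad w_*=\max\{\xi_1,0\}\,h.\tag{3.13}$$

It remains to remove the free variable. Append at most two coordinates to $\zeta$, with zero outputs and zero values, so that its dimension is a multiple $3l$ of three. Substitute $\zeta=\lambda_\zeta-M(h,\dots,h)$ and require $(\lambda_\zeta,w_\zeta)\in\Gamma_{\mathcal L^l}$. The substitution changes only the constant inputs.

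Our curves $\zeta(t)$ are bounded independently of $y(0)$. For a large number $M$ we therefore have $\lambda_\zeta(t)\in\operatorname{int}\mathcal L^l$, and these factors stay in (R2). We have obtained a system (2.1) and a solution satisfying (a) and (b).

By Proposition 2.2(a), every solution with this initial state has $\xi_1=\tau^2Y_1$ for $t<\log2$. So (3.13) gives (c) for all of them.

The dimensions depend only on $d$ and $k$. The numbers $\rho,\varepsilon,M$ can be chosen rational from explicit bounds on the coefficients, and all other operations are rational. This proves the last assertions. □

## 4. APPLICATION

In this section we show that no algorithm recognizes Zeno behaviour. We use Matiyasevich's theorem [24] in the following form: there is an integer polynomial $H(\alpha,n_1,\dots,n_k)$ such that the set of $\alpha\in\mathbb N$ for which $H(\alpha,\cdot)$ has a zero in $\mathbb Z^k$ is undecidable.

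**Theorem 4.1** Let $\tan\theta$ be rational. There is an integer $\ell$ with the following property. Consider strictly passive systems (2.1) with rational data over the product of $\ell$ copies of $\mathcal K_\theta\subset\mathbb R^3$, together with a rational initial state from which a solution exists on $[0,\infty)$. No algorithm distinguishes between the following two cases, even when one of them is known to hold:

(i) some solution on $[0,\infty)$ changes regime at most once;

(ii) every solution on $[0,\infty)$ is Zeno on $[0,1]$.

*Proof.* Fix $\alpha$ and write $H$ for $H(\alpha,\cdot)$. Let $e\ge1$ bound its degree independently of $\alpha$. Let $\Lambda$ be one plus the sum of the absolute values of its coefficients. For $(x_0,x)\in[-4,4]\times\mathbb R^k$, put
$$\Phi=H(x)^2+1+\cos x_0+\sum_{j=1}^k\sin^2(x_0x_j),\qquad g=1-10\cdot2^ee^2\Lambda^2(1+\|x\|^2)^e\,\Phi.$$
Consider the curve
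$$x_0(t)=4\sin t,\qquad x_j(t)=t\sin(t^{2j}),\quad j=1,\dots,k.$$

Let $y(t)$ list $t$ and the sines and cosines of $t$, $t^{2j}$, $x_0(t)$ and $x_0(t)x_j(t)$. Then $y$ solves a polynomial differential equation with integer coefficients on $[0,\infty)$, and the entries of $y(0)$ are $0$ or $1$. Along the curve, $g$ is an integer polynomial in $y$. The dimension and the bounds on the degrees do not depend on $\alpha$.

Theorem 3.5 thus computes from $\alpha$ a system and an initial state, with a number $\ell$ of factors that is independent of $\alpha$. There are two cases.

**Case 1: $H$ has no integer zero.** Put $\eta=\sqrt\Phi$. Since
$$1+\cos x_0=2\sin^2\frac{\pi-|x_0|}2,$$
we have $\big|\pi-|x_0|\big|\le\pi\eta$. Hence $|\sin\pi x_j|\le\eta(1+\pi\|x\|)$, and so
$$\operatorname{dist}(x_j,\mathbb Z)\le2\eta(1+\|x\|).$$
For a nearest lattice point $n$, the mean value theorem gives
$$1\le|H(n)|\le\eta+2e\Lambda\eta(1+\|x\|)^e\le3e\Lambda\eta(1+\|x\|)^e.$$
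After squaring, we find $g<0$ everywhere. By Theorem 3.5(b) and (c), the constructed solution changes regime only at $t=\log2$. So (i) holds.

**Case 2: $H(n)=0$ for some $n\in\mathbb Z^k$.** Then $g=1$ at $(\pi,n)$, while $g<0$ at $(0,0)$.

Every point of $[-4,4]\times\mathbb R^k$ is a limit point of the curve as $t\to\infty$. To see this, start at a large $t$ at which $x_0$ has the required value. For $j=1,\dots,k$ in turn, increase $t$ by at most $2\pi t^{1-2j}$ so that $x_j$ takes its required value. This is possible because $t^{2j}$ runs through a full period on such an interval. The earlier coordinates have derivatives $O(t^{2j-2})$, so they move by only $O(1/t)$.

Thus $g$ takes both signs at arbitrarily large times along the curve. By Theorem 3.5(c), in every solution the last factor alternates infinitely often between (R1) and (R2) before time $\log2<1$. So (ii) holds.

An algorithm distinguishing (i) from (ii) would therefore decide whether $H(\alpha,\cdot)$ has an integer zero, which is impossible. □

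The following example shows the compression of time in its simplest form.

**Example 4.2** Let $P(y)=(y_2,-y_1)$, $g(y)=y_1$ and $y(0)=(0,1)$, so that $y(t)=(\sin t,\cos t)$. In the proof of Theorem 3.5, both $\|Z\|$ and $Z_0$ are constant. Hence $\kappa(t)=-\beta\log(2-e^t)$ for some $\beta>0$. The last factor passes between (R1) and (R2) exactly at the times
$$t_j=\log\big(2-e^{-\pi j/\beta}\big),\qquad j=1,2,\dots,$$
which increase to $\log2$.

## 5. CONCLUSION

Passivity does not exclude Zeno behaviour over any curved cone. A single three-dimensional circular cone suffices, although its projector is semialgebraic and calmly B-differentiable. Over products of such cones, strictly passive systems with constant inputs contain all forward polynomial dynamics within a finite time interval, and their Zeno behaviour is undecidable.

Both constructions use a feedthrough matrix $D$ with a nonzero skew-symmetric part and a singular symmetric part. They give no information about polyhedral cones or about symmetric $D$. The case $D=0$, which includes linear projected dynamical systems over circular cones, is a natural next question.
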